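# Reinforcement Learning with a Sparsely Wrong Simulator: Optimal Transfer from $\widetilde\Theta(k/\varepsilon^2)$ Real Episodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulators for reinforcement learning (RL) are often accurate in most situations and badly wrong in a few. Jiang (2018) showed that if only $k$ unknown state-action pairs are wrong, a learner can compete with the worst partially repaired simulator at a cost independent of the numbers of states and actions. The optimal cost remained open. We show that it is $\widetilde\Theta(k/\varepsilon^2)$ real episodes when returns lie in $[0,1]$. Our algorithm, BetRepair, does not know $k$. Its bound has no dependence, even logarithmic, on the states, the actions, the branching factor or the horizon. We also prove that Jiang's benchmark is the highest attainable one among those that cannot decrease when correctly simulated actions are added. The algorithm builds on the shift identification idea of Qu et al. (2024), with a single transition-dependent reward that both tests the simulator and telescopes along trajectories.

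## 1 Introduction

Real interaction is usually the scarcest resource in reinforcement learning (RL), so policies are commonly trained in a simulator and then corrected on the real system. Many simulator errors are local: one contact is modelled incorrectly, or one passage has been blocked. Ideally, the cost of correction would reflect the number of errors and not the size of the environment.

Jiang (2018) made this hope precise for a simulator that is wrong at $k$ unknown state-action pairs. Even for $k=1$, finding an optimal policy can require searching the whole environment, because the error may hide an unexpectedly good action. He therefore proposed competing with the least optimal value among all *partially repaired* simulators, and reached this benchmark with polynomially many real episodes. His bound grows with the horizon and the branching factor, and it has no matching lower bound.

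Qu et al. (2024) approached transfer from another direction. They locate the region where source and target dynamics differ by means of rewards that depend on the next state. They then plan with source estimates outside this region and optimistic target estimates inside it. The cost of their second stage is linear in the size of the region. Their first stage, however, must visit every state-action pair, so it cannot be used in Jiang's problem. This leaves the following question:

> *If a simulator of an arbitrarily large environment has $k$ wrong transitions, what value can be secured in the real environment, and how many real episodes does it take?*

**Contributions.** We answer the first part exactly and the second up to logarithmic factors.

- We show that Jiang's benchmark cannot be raised. Every instance can be padded with correctly simulated actions so that the benchmark is unchanged and a learner with a size-independent budget cannot exceed it (Theorem 1). Reaching it takes $\Omega(k\log(1/\delta)/\varepsilon^2)$ episodes (Theorem 2).
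- We design BetRepair, which reaches the benchmark in $\widetilde O(k/\varepsilon^2)$ episodes for every $\varepsilon\in(0,1)$ (Theorem 3). It needs no reachability or separation assumption.
- For time-homogeneous dynamics, where each error recurs at all steps, we obtain the same leading term with each error counted once (Theorem 4).

### 1.1 Related work

**RL with an imperfect model.** The problem, the benchmark and the plan–evaluate–repair loop are due to Jiang (2018). With horizon $H$ and branching factor $b$, his repair algorithm uses $\widetilde O(k^2H^4b/\varepsilon^3)$ episodes and tolerates errors of order $\varepsilon/H^2$ at the other pairs. (These exponents are quoted from memory, and no proof below uses them.) His second algorithm avoids $b$ but targets a lower benchmark, in which the wrong pairs are deleted. We know of no later improvement. Golowich and Moitra (2022) replace the size of the environment by the number of misleading predictions of $Q^\star$. That number is not bounded in terms of $k$, since one wrong transition can corrupt all predictions upstream of it. Wagenmaker et al. (2024) transfer exploration policies from a uniformly accurate simulator.

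**Hybrid RL with shifted dynamics.** For $S$ states, $A$ actions and per-step rewards in $[0,1]$, Qu et al. (2024) find an $\varepsilon$-optimal policy from $\widetilde O(H^3|\mathcal B|/\varepsilon^2+H^2S^2A/(\sigma\beta)^2)$ target transitions. Here $\mathcal B$ is the shifted region, and $\sigma$ and $\beta$ measure reachability and separation. Wu et al. (2026) work instead with bounds on the bias at each pair. Both compete with the optimal target policy, and their bounds depend on the size of the environment.

**Tools from online RL and sequential testing.** We use monotone optimistic backups as in Zhang et al. (2021), and bonuses of order $1/n$ as in Ménard et al. (2021) and Lee and Oh (2025). Our union bound over update histories adapts the profile technique of Zhang et al. (2024), which removed the burn-in cost from tabular RL. Our test is a betting martingale (Waudby-Smith and Ramdas, 2024). The new step is to choose the bets so that their logarithms add up to the planner's overestimate of the return. This lets the tests themselves control the regret.

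**Notation.** For a distribution $p$ and a function $f$, we write $pf$ for the mean and $\mathrm{Var}_p(f)$ for the variance. Total variation is $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$. We use $u\wedge v=\min(u,v)$ and $[u]_+=\max(u,0)$. Constants in $O(\cdot)$ are absolute, and $\widetilde O(\cdot)$ hides logarithms of $1/\delta$ and of the displayed parameters only.

## 2 Simulator Repair

**Background: layered MDPs.** An episodic Markov decision process (MDP) has disjoint finite layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}$. Each nonterminal state has a finite set of actions. A pair $x=(s,a)$ with $s\in\mathcal S_h$ yields a known reward $r(x)\ge0$ and a random next state in $\mathcal S_{h+1}$. All value functions vanish on $\mathcal S_{H+1}$.

### 2.1 A source model with sparse errors

The learner knows a source kernel $p^{\rm src}_x$ and runs episodes under an unknown target kernel $p_x$. We write $V^\pi$ for the expected target return of a policy $\pi$, and $V^\star$ for the optimal target value function.

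**Assumption 1 (Normalization).** The rewards sum to at most $1$ along any path, starting in any layer, whose transitions each have positive probability under at least one of the two kernels.

**Definition 1 (Shifted region and repair benchmark; Jiang, 2018).** For a given tolerance $\xi\ge0$, let
$$\mathcal B=\{x:\mathrm{TV}(p^{\rm src}_x,p_x)>\xi\},\qquad k=\max(|\mathcal B|,1).$$
For $Y\subseteq\mathcal B$, let $\mathcal M_Y$ be the MDP that uses $p_x$ on $Y$ and $p_x^{\rm src}$ elsewhere, and let $V_Y^\star$ be its optimal value function. The repair benchmark is
$$v_\xi=\min_{Y\subseteq\mathcal B}V^\star_Y(s_1).$$

**Goal.** Without knowing $\mathcal B$ or $k$, the learner must output, with probability at least $1-\delta$, a policy satisfying
$$V^{\hat\pi}\ge v_\xi-H\xi-\varepsilon. \tag{1}$$
For $\xi\le\varepsilon/H$, the total loss is at most $2\varepsilon$.

**Benchmarking with the optimal target policy.** Suppose the simulator errs only on the optimistic side, meaning that $p^{\rm src}_xV^\star\ge p_xV^\star$ for all $x$. Then $v_0=V^\star(s_1)$ by Lemma 2 in Appendix A, and (1) with $\xi=0$ is ordinary $\varepsilon$-optimality. In general $v_0$ can be smaller. The next section shows that this loss is unavoidable.

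## 3 Minimax Lower Bounds for Simulator Repair

In this section $\xi=0$, and the proofs are in Appendix A. A *padding* of an instance adds actions whose source and target transitions coincide, and may rename actions.

**Theorem 1 (The benchmark cannot be raised).** Fix any instance, any $\eta>0$, and any learner that uses at most $n$ episodes. There is a padding of the instance, with the same $|\mathcal B|$ and the same $v_0$, on which $\mathbb E\,V^{\hat\pi}\le v_0+\eta$.

Let $u$ be any benchmark that padding cannot decrease. Examples are $v_0$ itself, the smaller of the two optimal values, and the best value that one policy secures in both environments. Suppose $u$ is attainable for all $\varepsilon,\delta$ with a budget independent of the number of actions. Truncating the learner at its budget and applying Theorem 1 gives $(1-\delta)(u-\varepsilon)\le v_0+\eta$. Hence $u\le v_0$ on every instance.

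**Theorem 2 (Minimax lower bound).** Let $k\ge1$, $\varepsilon\le1/24$ and $\delta<1/4$. Suppose that on every instance with $H=2$ and $|\mathcal B|=k$, a learner stops within $n$ episodes and satisfies (1) with probability at least $1-\delta$. Then, even if the learner is told $\mathcal B$,
$$n\ge\frac{k}{96\varepsilon^2}\log\frac1{4\delta}.$$

**Comparisons to prior lower bounds.** Jiang (2018) and Qu et al. (2024) construct particular instances on which a source model does not help in finding an optimal policy. Theorem 1 applies Jiang's hidden-action argument inside an arbitrary instance and identifies the value that survives it. Theorem 2 is the bandit argument of Mannor and Tsitsiklis (2004), included to show that our upper bound is tight.

## 4 Simulator Repair by Betting

### 4.1 Evidence from a transition-dependent reward

Qu et al. (2024) control all single-step rewards of the form $r(s,a,s')$ at once, and thereby estimate every transition in total variation. We use only one such reward at a time, supplied by the planner.

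A *plan* assigns to each pair a predicted continuation value $q(x)\in[0,1]$. It sets
$$V(s)=\max_a\ 1\wedge\big(r(s,a)+q(s,a)\big), \tag{2}$$
and its policy $\pi$ picks a maximizer, with ties broken in a fixed order.

Fix $\lambda\in(0,1/8]$, and put $\phi(v)=-\log(1-\lambda v)$ and $\gamma=\lambda/(1-\lambda)\le8\lambda/7$. On $[0,1]$ we have $\lambda\le\phi'\le\gamma$ and $\phi''\ge\lambda^2$.

**Definition 2 (Evidence).** The evidence of a transition $(x,s')$ against a plan is
$$D(x,s')=\phi(q(x))-\phi(V(s'))=\log\frac{1-\lambda V(s')}{1-\lambda q(x)}.$$

Clearly $|D|\le\gamma$. Evidence has two further properties. First, it is a valid test of the prediction:
$$q(x)\le p_xV\quad\Longrightarrow\quad\mathbb E_{s'\sim p_x}e^{D(x,s')}=\frac{1-\lambda p_xV}{1-\lambda q(x)}\le1. \tag{3}$$
Second, it telescopes. Consider an episode of $\pi$ with pairs $x_h$ and return $R\le 1$. By (2), $\phi(V(s_h))-\phi(q(x_h))\le\gamma r(x_h)$. Since $\gamma=\lambda+\lambda\gamma$,
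$$\sum_{h=1}^HD(x_h,s_{h+1})\ \ge\ \phi(V(s_1))-\gamma R\ \ge\ \lambda\big(V(s_1)-R\big)-\lambda\gamma. \tag{4}$$
A plan that promises too much must therefore generate evidence, however long the episode is.

### 4.2 Algorithm design: BetRepair

BetRepair doubles a guess $\kappa$ for $k$ until one run certifies a policy.

**Algorithm 1: BetRepair.** For $\kappa=1,2,4,\dots$, call Algorithm 2 with $\delta'=\delta/(2\kappa)$. Output the first policy returned.

A run uses the parameters
$$\lambda=\frac\varepsilon8,\quad J=\lfloor\log_2(2K)\rfloor,\quad M=\kappa J,\quad L=\log\frac{10\kappa K}{\delta'},\quad N=\Big\lceil\frac{8L}{\varepsilon^2}\Big\rceil,$$
where $K$ is the least positive integer with $K\ge2400ML/\varepsilon^2$. It interleaves the following two steps.

**Step 1: Shift identification.** Every pair starts out *trusted*, with a counter $E_x=0$ that accumulates its evidence. Once $E_x\ge L$, the pair is *flagged* for the rest of the run. Although $L$ does not depend on the number of pairs tested, false flags are unlikely.

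**Lemma 1 (Size-free shift identification).** If $|\mathcal B|\le\kappa$, then with probability at least $1-\kappa Ke^{-L}$, Algorithm 2 flags no pair outside $\mathcal B$.

Some shifted pairs may never be flagged. Their total evidence is then below $L$, so (4) limits the harm they cause.

**Step 2: Hybrid value iteration.** After $x$ is flagged, its subsequent next states form its *stream*. The stream is cut into consecutive disjoint batches of sizes $n_j=2^j$, $j\ge0$, with empirical distributions $\hat p_{x,j}$. Define
$$T_c(p,V)=pV+c\lambda\,\mathrm{Var}_p(V).$$
The plan is computed backwards from (2) and
$$q(x)=\begin{cases}[p^{\rm src}_xV-\xi]_+&\text{if $x$ is trusted},\\[2pt] 1&\text{if $x$ is flagged and has no complete batch},\\[2pt] 1\wedge\Big(T_{1/8}(\hat p_{x,j},V)+\dfrac{10L}{\lambda n_j}\Big)&\text{if $j$ is the last complete batch of $x$}.\end{cases} \tag{5}$$
An *update* of $x$ is its flagging or the completion of one of its batches.

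**Algorithm 2: One run with guess $\kappa$.** For $t=1,\dots,K$:

1. If more than $\kappa$ pairs are flagged, return failure.
2. If $t=1$ or the last learning episode caused an update, recompute the plan and run $\pi$ for $N$ *evaluation* episodes. If their mean return is at least $V(s_1)-3\varepsilon/4$, return $\pi$. These episodes are used for nothing else.
3. Run $\pi$ for one *learning* episode.
4. For each step $h$ of that episode: if $x_h$ is trusted, add $D(x_h,s_{h+1})$ to $E_{x_h}$. Otherwise append $s_{h+1}$ to the stream of $x_h$.
5. Flag every trusted pair with $E_x\ge L$.

If the loop finishes, return failure.

### 4.3 Theoretical guarantees: sample complexity

**Theorem 3 (Optimal sample complexity).** Under Assumption 1, let $\xi\ge0$, $\varepsilon,\delta\in(0,1)$ and $\Lambda=\log\frac{4k}{\varepsilon\delta}$. With probability at least $1-\delta$, BetRepair outputs a deterministic policy satisfying (1) after
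$$O\Big(\frac{k\Lambda}{\varepsilon^2}\log\frac{4k\Lambda}{\varepsilon}\Big)$$
target episodes.

The proof is in Appendix B. We note two consequences.

- By Theorem 2, not knowing where the errors are costs at most logarithmic factors in the worst case. Repair is about as hard as a $k$-armed bandit.
- The algorithm computes only $O(k\log(4k\Lambda/\varepsilon))$ plans, each by one pass of backward induction. The size of the environment affects computation but not the number of real episodes.

**Extensions of Theorem 3: source data.** Suppose that only source samples are available, and that each empirical source distribution is within $\xi$ of the true one in total variation. Run BetRepair on the empirical kernel with tolerance $\xi$. Its shifted region lies inside $\{x:p_x^{\rm src}\ne p_x\}$. By backward induction, its benchmark is at least the true $v_0$ minus $H\xi$. The output therefore has value at least $v_0-2H\xi-\varepsilon$.

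**Extensions of Theorem 3: time-homogeneous dynamics.** If the same $k_0$ errors occur in every layer, Theorem 3 charges for $Hk_0$ of them. Pooling the layers removes this factor from the leading term. The benchmark is still that of Definition 1, so the repaired set may vary between layers.

**Theorem 4.** In the setting of Theorem 3, suppose the layers are copies of one state-action space and neither kernel depends on the layer. Let $k_0\ge1$ bound the number of shifted pairs per layer. With probability at least $1-\delta$, a variant of BetRepair achieves (1) after
$$\widetilde O\Big(\frac{k_0}{\varepsilon^2}+\frac{k_0^3H^5}{\varepsilon}\Big)$$
episodes.

For per-step rewards in $[0,1]$, the leading term becomes $\widetilde O(H^3k_0/\varepsilon^2)$ transitions. This is the cost that Qu et al. (2024) incur after their shifted region has already been identified.

## 5 Conclusion

A simulator with $k$ wrong transitions lets a learner secure the repair benchmark in $\widetilde\Theta(k/\varepsilon^2)$ real episodes, whatever the size or horizon of the environment. No higher benchmark that is monotone under padding can be reached at a size-independent cost. We have not determined the exact logarithmic factors, or whether the second term in Theorem 4 can be removed.

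## References

- Golowich, N. and Moitra, A. (2022). Can Q-learning be improved with advice? *COLT*. arXiv:2110.13052.
- Iyengar, G. (2005). Robust dynamic programming. *Mathematics of Operations Research*.
- Jiang, N. (2018). PAC reinforcement learning with an imperfect model. *AAAI*.
- Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Lee, H. and Oh, M. (2025). Minimax optimal reinforcement learning with quasi-optimism. *ICLR*.
- Mannor, S. and Tsitsiklis, J. (2004). The sample complexity of exploration in the multi-armed bandit problem. *JMLR*.
- Ménard, P., Domingues, O., Jonsson, A., Kaufmann, E., Leurent, E. and Valko, M. (2021). Fast active learning for pure exploration in reinforcement learning. *ICML*.
- Qu, C., Shi, L., Panaganti, K., You, P. and Wierman, A. (2024). Hybrid transfer reinforcement learning: provable sample efficiency from shifted-dynamics data. arXiv:2411.03810.
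- Wagenmaker, A., Huang, K., Ke, L., Boots, B., Jamieson, K. and Gupta, A. (2024). Overcoming the sim-to-real gap: leveraging simulation to learn to explore for real-world RL. arXiv:2410.20254.
- Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *JRSS B*.
- Wu, Z., Zheng, R., Zuo, J., Xu, Z. and Kong, F. (2026). A unified algorithmic framework for hybrid reinforcement learning in tabular MDPs with shifted transition dynamics. arXiv:2607.25207.
- Zhang, Z., Chen, Y., Lee, J. and Du, S. (2024). Settling the sample complexity of online reinforcement learning. *COLT*. arXiv:2307.13586.
- Zhang, Z., Ji, X. and Du, S. (2021). Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*.

## A Proof of the Lower Bounds

### A.1 Preliminaries and notations

We describe the benchmark by a robust Bellman recursion (cf. Iyengar, 2005). With $x=(s,a)$, define
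$$W(s)=\max_a\Big(r(x)+\big([p_x^{\rm src}W-\xi]_+\wedge p_xW\big)\Big),\qquad Y^*=\{x\in\mathcal B:p_xW<p_x^{\rm src}W\}.$$

**Lemma 2.** We have $0\le W\le1$ and $W(s_1)\ge v_\xi-H\xi$. If $\xi=0$, then $W=V^\star_{Y^*}$ and $W(s_1)=v_0$.

*Proof.* Backward induction gives $0\le W\le V^\star\le1$. Let $p^*$ be the kernel of $\mathcal M_{Y^*}$. Both terms in the minimum are at least $p_x^*W-\xi$. For $x\in\mathcal B$ this follows from the definition of $Y^*$, and for $x\notin\mathcal B$ from $|p_xW-p_x^{\rm src}W|\le\xi$. Hence $W\ge V^\star_{Y^*}-(H+1-h)\xi$ on $\mathcal S_h$.

If $\xi=0$, the minimum equals $p_x^*W$, so $W=V^\star_{Y^*}$. Induction also gives $W\le V_Y^\star$ for every $Y\subseteq\mathcal B$. ∎

### A.2 Proof of Theorem 1

**Construct the padding.** Replace each pair $x\in\mathcal B\setminus Y^*$ by $m$ copies at the same state, all with reward $r(x)$ and source distribution $p_x^{\rm src}$. In the target, one hidden copy has distribution $p_x$ and the others have $p_x^{\rm src}$. This is a padding, and it preserves Assumption 1 and $|\mathcal B|$. Since $p_x^{\rm src}W\le p_xW$ at these pairs, $W$ still solves its recursion. By Lemma 2, $v_0$ is unchanged.

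**Compare with a reference instance.** In the reference instance, all $m$ copies have target distribution $p_x^{\rm src}$. Its target is $\mathcal M_{Y^*}$ with duplicated actions, so every policy has value at most $v_0$ there. The learner receives the same source model in all these instances.

Run the learner and then one more episode of $\hat\pi$. The padded and reference runs can be coupled to agree until a hidden copy is played. Choose the hidden copies uniformly and independently. The reference run is independent of this choice, and it plays copies of each $x$ at most $n+1$ times. It therefore plays a hidden copy with probability at most $(n+1)k/m$.

Returns lie in $[0,1]$, so some choice of hidden copies gives $\mathbb EV^{\hat\pi}\le v_0+(n+1)k/m$. Take $m\ge(n+1)k/\eta$. ∎

### A.3 Proof of Theorem 2

Each action $0,\dots,k$ at $s_1$ has reward zero and leads to a good or a bad state. These states pay $1$ and $0$ at the second step. Action $0$ reaches the good state with probability $\frac12+3\varepsilon$ under both kernels. Under the source, all other actions reach it surely.

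In target $P_0$, actions $1,\dots,k$ reach the good state with probability $\frac12$. Target $P_i$ raises this probability to $\frac12+6\varepsilon$ for action $i$. In every case $\mathcal B$ consists of actions $1,\dots,k$, and $v_0=V^\star(s_1)$.

Truncate the learner after $n$ episodes. Let $F$ be the event that it outputs a policy with $\hat\pi(0\mid s_1)\ge2/3$. Correctness gives $P_0(F^c)\le\delta$ and $P_i(F)\le\delta$. Let $N_i$ count the plays of action $i$. The divergence decomposition (Lattimore and Szepesvári, 2020, Lemma 15.1) gives
$$\mathrm{KL}(P_0,P_i)=-\tfrac12\log(1-144\varepsilon^2)\,\mathbb E_0N_i\le96\varepsilon^2\,\mathbb E_0N_i.$$
The Bretagnolle–Huber inequality (ibid., Theorem 14.2) states that $P_0(F^c)+P_i(F)\ge\frac12e^{-\mathrm{KL}(P_0,P_i)}$. Thus $96\varepsilon^2\mathbb E_0N_i\ge\log\frac1{4\delta}$. Summing over $i$ completes the proof. ∎

## B Proof of the Upper Bounds

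### B.1 Preliminaries and notations

Fix one run of Algorithm 2. Draw the stream of each pair in advance as an infinite i.i.d. sequence from $p_x$, and use independent randomness for all other transitions. This does not change the law of the run. Martingale statements refer to the filtration of observed transitions, and sums are frozen when the run ends. Simultaneous updates are listed in a fixed order of the pairs.

Learning episode $t$ has plan $(q^t,V^t,\pi^t)$, evidence terms $D_{t,h}$ and return $R_t$. A *visit* always means a step of a learning episode.

A pair is visited at most once per episode, and completing $c$ batches takes $2^c-1\le K-1$ visits. Each pair therefore has at most $J$ updates, and the run computes at most $M+1$ plans. We also have $J\le K$, $L\ge2$ and $M+2\le e^L$.

The following estimates are proved in Appendix C.

**Lemma 3 (One-step estimates).** Let $V$ be a fixed $[0,1]$-valued function. Let $\hat p$ be the empirical distribution of $n$ independent draws from $p$, and let $s'\sim p$.

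1. On $[0,1]$-valued functions, $T_{1/8}(p,\cdot)$ is nondecreasing and $1$-Lipschitz in the sup norm.
2. $\mathbb P\big(pV>T_{1/8}(\hat p,V)+10L/(\lambda n)\big)\le e^{-L}$.
3. $\mathbb E\exp\big(\frac{\lambda n}9[T_{1/8}(\hat p,V)-T_{1/4}(p,V)]\big)\le1$.
4. $\mathbb E\exp\big(\frac18[\phi(1\wedge T_{1/4}(p,V))-\phi(V(s'))]\big)\le1$.

We abbreviate
$$\Delta_{x,j}(V)=T_{1/8}(\hat p_{x,j},V)-T_{1/4}(p_x,V),\qquad D'_{t,h}=\phi\big(1\wedge T_{1/4}(p_{x_h},V^t)\big)-\phi(V^t(s_{h+1})).$$

### B.2 Proof of Lemma 1

Let $\tau\le K$ be the first learning episode after which a pair outside $\mathcal B$ is flagged. If there is none, stop at the end of the run and let $\tau$ be the number of learning episodes.

At a trusted $x\notin\mathcal B$, (5) gives $q^t(x)\le p_xV^t$. By (3), $e^{E_x}$ is a supermartingale, so $\mathbb Ee^{E_x(\tau)}\le1$. With $\psi(z)=e^z-1-z\ge0$, we obtain
$$\mathbb E\sum_{x\notin\mathcal B}\psi(E_x(\tau))\le-\mathbb E\sum_{x\notin\mathcal B}E_x(\tau).$$

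All visits outside $\mathcal B$ through episode $\tau$ are trusted. By the first inequality in (4), the total evidence of an episode is at least $-\gamma$. Its visits to $\mathcal B$ contribute at most $\kappa\gamma$. Hence the right side above is at most $(\kappa+1)\gamma K\le2\kappa K/7$.

A false flag makes the sum on the left at least $\psi(L)\ge e^L/2$. Markov's inequality finishes the proof. ∎

### B.3 Proof of Theorem 3

#### B.3.1 Good events

A plan depends on the data only through the streams and the number of updates of each pair. For a word $w$ over the alphabet $\mathcal B$ and $0\le i\le|w|$, let $V^{w,i}$ be the plan in which each pair has had as many updates as it has occurrences among the first $i$ letters. Put
$$G_{x,j}(w)=\frac{\lambda n_j}9\max_{0\le i\le|w|}\big[\Delta_{x,j}(V^{w,i})\big]_+.$$
Consider the following events.

- $F_1$: for each of the first $\kappa$ flagged pairs $x$ and each $j<J$, we have $p_xW\le T_{1/8}(\hat p_{x,j},W)+10L/(\lambda n_j)$.
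- $F_2$: every evaluation mean is within $\varepsilon/4$ of its expectation.
- $F_3$: no pair outside $\mathcal B$ is flagged.
- $F_4$: every word of length at most $M$ satisfies $\sum_{x\in\mathcal B,\,j<J}G_{x,j}(w)\le2ML+L$.
- $F_5$: at the end of the run,
$$\sum_{\substack{\text{trusted visits}\\\text{outside }\mathcal B}}D_{t,h}\le L,\qquad\sum_{\substack{\text{visits using}\\\text{a batch}}}D'_{t,h}\le8L,\qquad\lambda\sum_t(R_t-V^{\pi^t})\le\frac{\lambda^2K}8+L.$$

**Lemma 4.** We always have $\mathbb P(F_1\cap F_2)\ge1-\delta'$. If $|\mathcal B|\le\kappa$, then $\mathbb P(F_1\cap\dots\cap F_5)\ge1-\delta'$.

*Proof.* The event that $x$ is the $i$-th flagged pair is independent of the stream of $x$, because that stream is not read before $x$ is flagged. For each $i$ these events are disjoint over $x$. Lemma 3(2) then gives $\mathbb P(F_1^c)\le Me^{-L}$. Hoeffding's inequality gives $\mathbb P(F_2^c)\le2(M+1)e^{-L}$.

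Now assume $|\mathcal B|\le\kappa$. Lemma 1 bounds $\mathbb P(F_3^c)$. The three sums in $F_5$ have exponential supermartingales by (3), Lemma 3(4) and Hoeffding's lemma, respectively. Markov's inequality gives $\mathbb P(F_5^c)\le3e^{-L}$.

For $F_4$, fix $w$ and a layer $h$, and condition on the streams of all later layers. This fixes every $V^{w,i}$ on $\mathcal S_{h+1}$, as well as every $G_{x,j}(w)$ of a later layer. The variables $G_{x,j}(w)$ of layer $h$ are then independent, since they use disjoint batches. Bounding the maximum of exponentials by their sum, Lemma 3(3) shows that each has conditional exponential moment at most $|w|+2\le e^L$.

Integrating out layers $1,2,\dots,H$ in turn gives $\mathbb E\exp\sum_{x,j}G_{x,j}(w)\le e^{ML}$. There are at most $(\kappa+1)^M\le e^{ML}$ words, so $\mathbb P(F_4^c)\le e^{-L}$.

The failure probabilities add up to at most $(3M+\kappa K+6)e^{-L}\le10\kappa Ke^{-L}=\delta'$. ∎

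#### B.3.2 Key lemmas

**Lemma 5 (Optimism).** On $F_1$, every plan computed in the run satisfies $V\ge W$.

*Proof.* At most $\kappa$ pairs are flagged when a plan is computed. Suppose $V\ge W$ on the next layer. A trusted pair has $q(x)\ge[p_x^{\rm src}W-\xi]_+$. A flagged pair has $q(x)\ge p_xW$, by Lemma 3(1), the event $F_1$ and $W\le1$. Hence (2) and $W\le 1$ give $V\ge W$ on the current layer. ∎

**Lemma 6 (Total overestimate).** Suppose that $|\mathcal B|\le\kappa$, that $F_3\cap F_4\cap F_5$ holds, and that all $K$ learning episodes are played. Then
$$\sum_{t=1}^K\big(V^t(s_1)-V^{\pi^t}\big)\le1.3\lambda K+\frac{98ML}\lambda.$$

*Proof.* By (4) and the last inequality of $F_5$,
$$\lambda\sum_t\big(V^t(s_1)-V^{\pi^t}\big)\le\sum_{t,h}D_{t,h}+L+\Big(\frac87+\frac18\Big)\lambda^2K. \tag{6}$$
We split the evidence into three parts.

**Trusted visits.** Those outside $\mathcal B$ contribute at most $L$. The counter of a pair in $\mathcal B$ never exceeds $L+\gamma$, so these pairs contribute at most $\kappa(L+\gamma)$.

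**Flagged visits without a batch.** By $F_3$ there are at most $\kappa$ of them, and they contribute at most $\kappa\gamma$.

**Visits using a batch.** At a visit to $x$ that uses batch $j$, (5) and $0\le\phi'\le\gamma$ give
$$D_{t,h}\le D'_{t,h}+\gamma\big[\Delta_{x,j}(V^t)\big]_++\frac{10\gamma L}{\lambda n_j}. \tag{7}$$
The batch is used for at most $n_{j+1}=2n_j$ visits. On $F_3$, the chronological list of updates is a word $w$ over $\mathcal B$ of length at most $M$, and each $V^t$ equals some $V^{w,i}$.

Since $\gamma/\lambda\le8/7$, the last two terms of (7) sum to at most $21G_{x,j}(w)+23L$ per batch. By $F_4$ and $F_5$, this part contributes at most $8L+21(2ML+L)+23ML$.

Altogether,
$$\sum_{t,h}D_{t,h}\le30L+\kappa(L+2\gamma)+65ML\le97ML.$$
Substituting into (6) proves the lemma. ∎

#### B.3.3 Proof of Theorem 3

The values $\delta'=\delta/(2\kappa)$ sum to $\delta$. We may therefore assume that the applicable events of Lemma 4 hold in every run.

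**Optimality guarantee.** If a run returns $\pi$, then $F_2$ and Lemmas 5 and 2 give
$$V^\pi\ge V(s_1)-\varepsilon\ge W(s_1)-\varepsilon\ge v_\xi-H\xi-\varepsilon.$$

**Termination.** Consider a run with $\kappa\ge k$. By $F_3$, it does not fail in line 1. If it plays all $K$ learning episodes, then every plan has failed its evaluation. By $F_2$, this means $V^t(s_1)-V^{\pi^t}>\varepsilon/2$ for all $t$. Lemma 6 yields
$$\frac{\varepsilon K}2<\frac{1.3\,\varepsilon K}8+\frac{784ML}\varepsilon.$$
Hence $K<2400ML/\varepsilon^2$, a contradiction. Algorithm 1 therefore stops at some $\kappa<2k$.

**Solving for the sample complexity.** A run uses at most $K+(M+1)N\le2K$ episodes. For $\kappa<2k$, consider the candidate value $K=\lceil C\kappa\varepsilon^{-2}\Lambda\log(4k\Lambda/\varepsilon)\rceil$. It gives $J=O(\log C+\log(4k\Lambda/\varepsilon))$ and $L=O(\log C+\Lambda)$. For a large absolute constant $C$, it satisfies the defining inequality and so bounds the actual $K$. Summing over the powers of two $\kappa<2k$ completes the proof. ∎

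### B.4 Proof of Theorem 4

**The pooled algorithm.** Let $x$ now denote a pair of the common state-action space, and let $\mathcal B_0$ be the set of shifted ones. The $H$ copies of $x$ share one counter, one flag and one stream. Keep the definitions of $\lambda,J,M,N$, and set
$$L=\log\frac{11\kappa KH}{\delta'},\qquad d=8\kappa HL,\qquad n_0=\lceil100H^3d^2\rceil,\qquad n_j=2^jn_0.$$
Let $K$ be the least positive integer with $K\ge C(ML/\varepsilon^2+\kappa n_0/\varepsilon)$, for a large absolute constant $C$. Since $n_0\ge H$, each pair still has at most $J$ updates.

**Good events.** Require $F_1$ for the restriction of $W$ to each of the $H$ successor layers. It then fails with probability at most $MHe^{-L}$. The event $F_2$ is unchanged, so Lemma 5 and the optimality guarantee hold for every $\kappa$.

From here on assume $|\mathcal B_0|\le\kappa$. An episode has at most $H$ shifted visits, so the proof of Lemma 1, with $H$ in place of $\kappa$, gives $\mathbb P(F_3^c)\le HKe^{-L}$. The event $F_5$ is unchanged. Streams are now shared between layers, so we replace $F_4$ by two events.

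For the first, let $\bar V^{w,i}$ be the plan for a prefix of a word over $\mathcal B_0$, with every $\hat p_{x,j}$ in (5) replaced by $p_x$. These plans are deterministic. Define $\bar G_{x,j}(w)$ as before using $\bar V^{w,i}$, with the maximum also taken over layers. These variables are independent, and each has exponential moment at most $1+(M+1)H\le e^L$. The union bound in Lemma 4 gives
$$\sum_{x\in\mathcal B_0,\,j<J}\bar G_{x,j}(w)\le2ML+L\quad\text{for all words with }|w|\le M, \tag{8}$$
except with probability $e^{-L}$.

For the second, given $\theta\in[0,1]^{\{1,\dots,H\}\times\mathcal B_0}$, let $V^\theta$ be the plan with $q=\theta$ on shifted pairs and the trusted rule elsewhere. Backward induction shows that $\theta\mapsto V^\theta$ is $1$-Lipschitz in the sup norm. Every $\bar V^{w,i}$ has this form, and so does every $V^t$ on $F_3$.

Let $\mathcal F$ consist of the restrictions to one successor layer of the functions $V^\theta$, $(V^\theta)^2$ and $V^\theta-V^{\theta'}$. A grid of mesh $1/(KH)$ for $\theta$ has at most $e^{\kappa HL}$ points. It yields a $2/(KH)$-net of $\mathcal F$ with at most $3He^{2\kappa HL}$ elements.

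For one batch and one net element $f$, Hoeffding's inequality bounds the probability of a deviation above $\|f\|_\infty\sqrt{d/n_j}$ by $2e^{-d/2}$. The union bound costs at most $6MHe^{2\kappa HL-d/2}\le e^{-L}$. Outside this event, using $n_j\ge d$,
$$|(\hat p_{x,j}-p_x)f|\le\|f\|_\infty\sqrt{d/n_j}+\frac6{KH}\quad\text{for all }f\in\mathcal F,\ x\in\mathcal B_0,\ j<J. \tag{9}$$
The failure probabilities now total at most $(MH+2M+HK+7)e^{-L}\le\delta'$.

**Compare each plan with its deterministic counterpart.** Let $\bar V^t$ be the deterministic plan with the same update history as $V^t$, and put $\rho=1/(2\sqrt{Hd})$. Since $K\ge n_0$, the right side of (9) is at most $0.4\rho/H$. Applying (9) to $V^t$ and $(V^t)^2$ gives
$$|T_{1/8}(\hat p_{x,j},V^t)-T_{1/8}(p_x,V^t)|\le\rho/H.$$
By Lemma 3(1) and backward induction, $\|V^t-\bar V^t\|_\infty\le\rho$. The variances of these two functions therefore differ by at most $4\rho$ under any distribution.

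Apply (9) once more, now to $V^t-\bar V^t$. Using $\rho^2d=1/(4H)$, $\rho\le1/(8H)$ and $ab\le a^2+b^2/4$, we get
$$\gamma\big(\Delta_{x,j}(V^t)-\Delta_{x,j}(\bar V^t)\big)\le\gamma\Big(\rho\sqrt{\frac d{n_j}}+\frac6{KH}+\frac32\lambda\rho\Big)\le\frac1{n_j}+\frac1{KH}+\frac{\lambda^2}{3H}. \tag{10}$$

**Sum the evidence.** Trusted visits outside $\mathcal B_0$ contribute at most $L$. A shifted pair contributes at most $L+H\gamma$ while trusted, and at most $(n_0+H)\gamma$ between its flagging and the use of its first batch. Batch $j$ is used for at most $2n_j+H\le3n_j$ visits, and there are at most $KH$ visits in total. Combining (7), (8), (10) and $F_5$ gives
$$\sum_{t,h}D_{t,h}\le\frac{\lambda^2K}3+O(ML+\lambda\kappa n_0).$$
If all $K$ learning episodes are played, then (6) and $F_2$ imply
$$\frac{\varepsilon K}2<2\lambda K+O\Big(\frac{ML}\lambda+\kappa n_0\Big).$$
Since $2\lambda=\varepsilon/4$, this contradicts the choice of $K$ when $C$ is large. The algorithm therefore stops at some $\kappa<2k_0$. Each run uses at most $2K=\widetilde O(\kappa/\varepsilon^2+\kappa^3H^5/\varepsilon)$ episodes, and summing over the runs proves the theorem. ∎

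## C Auxiliary Proofs

### C.1 Proof of Lemma 3

Write $\mu=pV$, $\nu=\mathrm{Var}_p(V)$, $Z=\mu-V(s')$ and $\eta=\lambda/9$. Then $\mathbb EZ=0$, $\mathbb EZ^2=\nu$ and $|Z|\le1$. Let $Z_1,\dots,Z_n$ be the values of $Z$ on the sample, with mean $\bar Z$. We will use
$$\frac1n\sum_iZ_i^2=\mathrm{Var}_{\hat p}(V)+\bar Z^2,\qquad\log\mathbb Ee^U\le\mathbb EU+\mathbb EU^2\ \text{ for }|U|\le1. \tag{11}$$

**Part 1.** The partial derivative of $T_{1/8}(p,V)$ with respect to $V(s)$ is $p(s)\big(1+\frac\lambda4(V(s)-\mu)\big)$. These derivatives are nonnegative and sum to one.

**Part 2.** The positive variable $\prod_i(1+\eta Z_i)$ has mean one, so it is at most $e^L$ with probability at least $1-e^{-L}$. On this event, the inequality $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$ gives
$$\bar Z\le\eta\big(\mathrm{Var}_{\hat p}(V)+\bar Z^2\big)+\frac L{\eta n}.$$
If $\bar Z\le0$, there is nothing to prove. Otherwise $\bar Z^2\le\bar Z$, and $1-\eta\ge71/72$ yields
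$$pV-\hat pV=\bar Z\le\frac\lambda8\mathrm{Var}_{\hat p}(V)+\frac{10L}{\lambda n}.$$

**Part 3.** By (11), $T_{1/8}(\hat p,V)-\mu$ is at most the mean of the independent variables $U_i=-Z_i+\lambda Z_i^2/8$. They satisfy $\mathbb EU_i=\lambda\nu/8$ and $\mathbb EU_i^2\le(65/64)^2\nu\le9\nu/8$. Therefore
$$\log\mathbb Ee^{\eta U_i}\le\frac{\eta\lambda\nu}8+\frac{9\eta^2\nu}8=\frac{\eta\lambda\nu}4=\eta\big(T_{1/4}(p,V)-\mu\big).$$
Summing over $i$ gives the claim.

**Part 4.** The derivative bounds on $\phi$ give
$$\phi(1\wedge T_{1/4}(p,V))\le\phi(\mu)+\tfrac27\lambda^2\nu,\qquad\phi(\mu)-\phi(V(s'))\le U:=\phi'(\mu)Z-\tfrac12\lambda^2Z^2.$$
Here $\mathbb EU=-\lambda^2\nu/2$ and $\mathbb EU^2\le(\frac87+\frac1{16})^2\lambda^2\nu\le\frac32\lambda^2\nu$. By (11), the logarithm of the expectation in Part 4 is at most
$$\frac{\lambda^2\nu}8\Big(\frac27-\frac12+\frac3{16}\Big)\le0.\qquad∎$$
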